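# A Short Proof of the Greedy Guarantee for Monitoring Stealthy Diffusion

Claude

*Autonomous unpublished manuscript*

***Abstract*—A defender who wants to detect malware before it reaches a target can place monitors greedily, using simulations to compare the candidates. Haghtalab, Laszka, Procaccia, Vorobeychik and Koutsoukos proved that this achieves a $1-1/e$ fraction of the optimum, up to a small additive error. Their proof establishes submodularity, shows that every simulated value is accurate, and carries the errors through the greedy analysis by induction. We replace these steps with one observation: the algorithm can output a given poor sequence of monitors only if a certain sum of independent variables, whose mean is negative, turns out to be nonnegative. One application of Hoeffding's inequality then suffices. The proof keeps the original algorithm and parameters, treats both diffusion models at once, and improves the failure probability from $\delta$ to $(\delta/2k)^k$ for $k$ monitors. The guarantee against a best-responding attacker follows in a few lines.**

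## I. Introduction

Greedy selection guided by simulation is a standard way to choose nodes in a network, whether the aim is to start a cascade [1] or to detect one [2]. Haghtalab et al. [3], [4] brought this method to the defense against targeted worms. Such a worm succeeds only if it reaches one particular machine unnoticed, and the defender can afford to watch only $k$ machines. The main theorem of [3] says that, when the worm's point of entry is random, the greedy method is essentially a $(1-1/e)$-approximation.

The difficulty is that the algorithm never sees its true objective. It sees noisy estimates, and the sets that it evaluates depend on earlier noise. We know of two established ways to prove such a theorem.

1) *Control every iteration.* Show that the objective is submodular and that all the estimates are accurate. Then redo the analysis of Nemhauser et al. [5] with an error term in each iteration. This is the route of [3], where the induction is written out in the proof of Theorem 4.
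2) *Freeze the sample.* Draw the simulations once, and show that their average is submodular and accurate on all sets of size $k$. Then apply the theorem of [5] to that average [6], [7], [8]. This route is shorter, but it rests on the exact greedy theorem and does not apply when each iteration draws new simulations.

Submodularity and the theorem of [5] also underlie Tang's treatment of a related monitoring game [9].

### A. Approach

We fix a poor output in advance and bound the probability that the algorithm produces it. Once the output is fixed, nothing is adaptive. To be chosen, each of its nodes must score at least as well as the average node of an optimal solution. We add up these margins with geometric weights. The total is a sum of independent bounded terms, and its mean telescopes to a negative number. Each poor output is therefore unlikely enough for a union bound over all of them.

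This argument needs no submodularity lemma, no greedy theorem, no accuracy guarantee for any estimate, and no propagation of errors. Hoeffding's inequality [10] is the only outside result that it uses.

Several ingredients are borrowed. In expectation, inequality (2) below is the classical one-step inequality of [5]; see [11, Lemma 2] for the same form. The weights come from unrolling the classical recurrence, and they appear explicitly in the distorted greedy algorithm [12]. The union bound over solutions comes from the second route above. Hassidim and Singer [13] showed earlier that greedy choices need only be good in expectation when $k$ is large. Lemma 1 is a standard drift argument [14]. Our contribution is to apply concentration once, to the whole weighted sum along a fixed output.

### B. Results

Section III proves Theorem 1 of [3], with the same parameters and a smaller failure probability. One argument covers both diffusion models, and it does not require the target to be reachable. Section IV derives the maximin guarantee, Theorem 4 of [3], from the same two lemmas. Section V covers other implementations of the algorithm. We do not revisit the hardness results of [3].

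## II. Model

We use the model of [3]. A graph on $n\ge2$ nodes has a target $t$, a set $\mathcal S$ of possible seeds with $t\notin\mathcal S$, and a set $\mathcal M$ of possible monitors. Every edge $e$ has a probability $p_e$ that is either $0$ or at least $\rho>0$.

A *run* starts with one infected seed and proceeds in steps. An attempt to infect a neighbor along $e$ succeeds with probability $p_e$, independently of all other attempts. In the *independent cascade* (IC) model, a node makes its attempts only in the step after it is infected. In the *repeated independent cascade* (RIC) model, it makes them in every later step.

Given a run and a set $M\subseteq\mathcal M$, the *score* $X(M)$ is $1$ if some node of $M$ is infected strictly before $t$, and $0$ otherwise. One may also award the defender every run in which $t$ is never infected. Our proofs apply to either rule, since both satisfy

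$$X(A\cup B)=\max\{X(A),X(B)\}. \tag{1}$$

Let $U(M,s)$ be the expected score when the seed is $s$. In the *distributional* setting, the seed has a known distribution $\mathcal D$ and the objective is $\mathcal U(M)=\mathbb E_{s\sim\mathcal D}[U(M,s)]$. In the *maximin* setting, the objective is $\mathcal V(M)=\min_{s\in\mathcal S}U(M,s)$.

For a budget $1\le k\le|\mathcal M|$, let $\mathrm{OPT}_k$ be an optimal monitor set in the setting at hand. By (1), extra monitors never hurt, so we take $|\mathrm{OPT}_k|=k$. The parameters $\epsilon,\delta,\gamma$ lie in $(0,1)$, as the guarantees are otherwise vacuous. We write $A+m$ for $A\cup\{m\}$.

## III. Random Seeds: The Distributional Setting

The algorithm stops each simulated run after $\tau$ steps and scores it as though no further node were ever infected. Stopped runs thus also satisfy (1). Let $f(A)$ be the expected score of $A$ on a stopped run.

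In iteration $i$, the algorithm estimates $f(A)$ by

$$\hat f_i(A)=\frac1\ell\sum_{j=1}^{\ell}X_{ij}(A),$$

where $X_{ij}(A)$ is the score of $A$ on a stopped run. Different pairs $(i,j)$ use independent randomness. For a given pair, the sets $A$ may share one run or have separate runs. In the analysis we regard all runs as drawn in advance, so $\hat f_i(A)$ is defined even if the algorithm never asks for it.

**Algorithm 1** DISTRIBUTIONAL MONITORING [3]

1) Set $\ell=\big\lceil\frac{8k^2}{\epsilon^2}\ln\frac{2k|\mathcal M|}{\delta}\big\rceil$, $\tau=\big\lceil\frac n\rho\ln\frac{4kn}{\epsilon}\big\rceil$ and $M_0=\emptyset$.
2) For $i=1,\dots,k$, pick $m_i\in\mathcal M$ maximizing $\hat f_i(M_{i-1}+m_i)-\hat f_i(M_{i-1})$, and set $M_i=M_{i-1}+m_i$.
3) Return $M=M_k$, filled up arbitrarily to size $k$ if a node was picked twice.

**Theorem 1.** *In the IC model and in the RIC model, Algorithm 1 takes time $\mathrm{poly}(n,\frac1\epsilon,\frac1\rho,\log\frac1\delta)$ and outputs a set $M\subseteq\mathcal M$ of $k$ monitors. With probability at least $1-(\frac{\delta}{2k})^k\ge1-\delta$,*

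$$\mathcal U(M)\ge\Big(1-\frac1e\Big)\,\mathcal U(\mathrm{OPT}_k)-\epsilon.$$

We use Hoeffding's inequality [10] in the following form. If $Z$ is a sum of $N$ independent variables with values in $[-c,c]$, then $\Pr[Z\ge\mathbb EZ+a]\le e^{-a^2/(2Nc^2)}$ for all $a>0$.

The first lemma shows that stopping the runs costs little.

**Lemma 1.** *If $\tau\ge\frac n\rho\ln\frac8\epsilon$, then $|\mathcal U(A)-f(A)|\le\epsilon/4$ for all $A\subseteq\mathcal M$.*

*Proof:* Call a run *live* while its next step can infect a new node. Once it is not live, its score is final. Let $\Phi=2^u$ if the run is live with $u$ uninfected nodes, and let $\Phi=0$ otherwise. In both models $\Phi$ never increases, and each step at least halves it with conditional probability at least $\rho$. Hence the probability of being live after $\tau$ steps is at most

$$\mathbb E[\Phi_\tau]\le2^{n-1}\Big(1-\frac\rho2\Big)^{\tau}\le2^{n-1}\Big(\frac\epsilon8\Big)^{n/2}=\frac12\Big(\frac\epsilon2\Big)^{n/2}\le\frac\epsilon4. \qquad\blacksquare$$

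The second lemma shows that any one poor sequence is unlikely to be picked. For use in Section IV, we let the loop in Step 2 run for any number $r\ge1$ of iterations.

**Lemma 2.** *Fix a set $O\subseteq\mathcal M$ of size $k$, a number $a>0$, and a sequence $m_1,\dots,m_r$ in $\mathcal M$ such that*

$$f(\{m_1,\dots,m_r\})<(1-e^{-r/k})f(O)-a.$$

*The loop picks this sequence with probability at most $e^{-\ell a^2/(2r)}$.*

*Proof:* Let $q=1-1/k$, with $q^0=1$. Every stopped run and every set $A$ satisfy

$$\frac1k\sum_{o\in O}X(A+o)\ \ge\ q\,X(A)+\frac1k X(O). \tag{2}$$

Indeed, by (1), all terms of the sum are $1$ if $X(A)=1$, and at least one is $1$ if $X(O)=1$.

For the fixed sets $M_i=\{m_1,\dots,m_i\}$, define

$$Z=\sum_{i=1}^{r}q^{\,r-i}\Big(\hat f_i(M_i)-\frac1k\sum_{o\in O}\hat f_i(M_{i-1}+o)\Big).$$

If the loop picks our sequence, then $Z\ge0$, because a maximum is at least an average. On the other hand, (2) bounds the mean of $Z$ by a telescoping sum:

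$$\begin{aligned}\mathbb EZ&\le\sum_{i=1}^{r}q^{\,r-i}\Big(f(M_i)-q\,f(M_{i-1})-\frac1kf(O)\Big)\\&=f(M_r)-q^rf(\emptyset)-(1-q^r)f(O)\ <\ -a,\end{aligned}$$

where the last step uses $f\ge0$ and $q^r\le e^{-r/k}$. Finally, $Z$ is a sum of $r\ell$ independent terms in $[-1/\ell,1/\ell]$, one for each pair $(i,j)$. Hoeffding's inequality gives $\Pr[Z\ge0]\le e^{-\ell a^2/(2r)}$. ∎

*Proof of Theorem 1:* Apply Lemma 2 with $O=\mathrm{OPT}_k$, $r=k$ and $a=\epsilon/2$. There are $|\mathcal M|^k$ sequences, so the algorithm picks a poor one with probability at most

$$|\mathcal M|^k\,e^{-\ell\epsilon^2/(8k)}\le\Big(\frac{\delta}{2k}\Big)^k.$$

Otherwise $f(M)\ge(1-1/e)f(O)-\epsilon/2$. Since $4kn\ge8$, Lemma 1 lets us replace $f$ by $\mathcal U$ on both sides, at a cost of at most $\epsilon/4$ each. As for the running time, the algorithm simulates $O(k|\mathcal M|\ell)$ runs, each in time $O(n^2\tau)$, and $k\le|\mathcal M|\le n$. ∎

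## IV. Adversarial Seeds: The Maximin Setting

Against an attacker who sees the monitors, Haghtalab et al. run a longer greedy loop for each seed and take the union of the results.¹

**Algorithm 2** MAXIMIN MONITORING [3]

1) Set $r=\lceil k\ln\frac1\epsilon\rceil$, $\ell=\big\lceil\frac{36r^2}{\gamma^2}\ln\frac{2r|\mathcal S||\mathcal M|}{\delta}\big\rceil$ and $\tau=\big\lceil\frac n\rho\ln\frac{8nr}{\gamma}\big\rceil$.
2) For each $s\in\mathcal S$, let $M(s)$ be the result of $r$ greedy iterations in which every run starts at $s$.
3) Return $M=\bigcup_sM(s)$.

**Theorem 2.** *In both models, Algorithm 2 takes time $\mathrm{poly}(n,\frac1\epsilon,\frac1\gamma,\frac1\rho,\log\frac1\delta)$ and outputs at most $|\mathcal S|\lceil k\ln\frac1\epsilon\rceil$ monitors. With probability at least $1-\delta$,*

$$\mathcal V(M)\ge(1-\epsilon)\,\mathcal V(\mathrm{OPT}_k)-\gamma.$$

*Proof:* Fix $s$, and let $\mathcal D$ be concentrated on $s$. Apply Lemma 2 with the maximin optimum as $O$ and with $a=\gamma/2$. The loop for $s$ picks a poor sequence with probability at most $|\mathcal M|^re^{-\ell\gamma^2/(8r)}\le\delta/|\mathcal S|$. Otherwise, since $e^{-r/k}\le\epsilon$, Lemma 1 with $\gamma$ in place of $\epsilon$ gives

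$$U(M,s)\ge U(M(s),s)\ge(1-\epsilon)\,U(O,s)-\gamma\ge(1-\epsilon)\,\mathcal V(O)-\gamma.$$

A union bound over $s$ proves the guarantee. The algorithm picks at most $|\mathcal S|r$ nodes and simulates $O(|\mathcal S|\,r\,|\mathcal M|\,\ell)$ runs. ∎

¹ In [3], $k\ln(1/\epsilon)$ is treated as an integer. The fraction inside the logarithm defining $\ell$ is also printed upside down there, which would make $\ell$ negative. We round up and correct the misprint.

## V. Generalizations

The pseudocode of [3] admits other implementations, and the argument adapts to them.

*Reused runs.* Suppose that the same $\ell$ runs serve all sets in all iterations, giving a single estimate $\hat f$. Since (2) holds run by run, we can telescope before taking expectations, and obtain $Z\le\hat f(M_r)-(1-q^r)\hat f(O)$. The right side has mean below $-a$ and is a sum of $\ell$ independent terms in $[-1/\ell,1/\ell]$. Lemma 2 therefore holds with the better bound $e^{-\ell a^2/2}$, and both theorems follow as before.

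*No repeated picks.* Suppose that Algorithm 1 considers only nodes outside $M_{i-1}$. In the definition of $Z$, average over $O\setminus M_{i-1}$ instead of $O$. This set is nonempty because $i\le k$. Inequality (2) remains true for the new average, since the omitted terms equal $X(A)$ and no term is smaller. The rest of the proof is unchanged.

The proof of Theorem 1 also gives somewhat more than we stated. It applies verbatim when $\mathcal D$ is a distribution over nonempty sets of seeds. Moreover, failure probability $\delta$ requires only

$$\ell\ge\frac{8k}{\epsilon^2}\Big(k\ln|\mathcal M|+\ln\frac1\delta\Big)\qquad\text{and}\qquad\tau\ge\frac n\rho\ln\frac8\epsilon.$$

This saves a factor of $k$ in the coefficient of $\ln(1/\delta)$.

## VI. Conclusion

We reproved the distributional and maximin guarantees of Haghtalab et al. by bounding the probability of each poor output directly. Only two facts about the diffusion were needed: a set of monitors wins when one of its members does, and a live run grows with probability at least $\rho$ in each step. It would be interesting to know whether the same device shortens the analysis of other sampling-based algorithms whose exact versions have a telescoping proof.
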